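# Limits of Static Transient Frequency Control outside the Dead Band

Claude

*Autonomous unpublished manuscript*

**Abstract.** The controller of Zhang and Cortés keeps selected frequencies of a lossless swing network in a safe band and retains the energy-based region of attraction. It requires the steady-state frequency to lie in a dead band strictly inside the safe band. We study how far static, locally Lipschitz feedback can relax this hypothesis, in the worst case over networks. First, consider a law that uses only bus frequency and power imbalance and is the same on all networks. If it retains any fixed fraction of the critical energy, it must act as pure virtual inertia at every admissible steady-state frequency. This determines the least possible frequency sensitivity of such a safe law. Second, let the law also measure neighboring states and be tuned to the parameters of its own bus and lines. If it is safe and preserves all safe equilibria, it permanently desynchronizes some three-bus network from an arbitrarily small fraction of the critical energy. One additional parameter from each neighbor removes this obstruction.

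## 1 Introduction

The frequency at which a power network settles after a contingency depends on the injections and damping of all buses, so a single bus does not know it. Zhang and Cortés (2019a) deal with this by switching their controller off in a dead band and assuming that the steady-state frequency lies there. The input then always removes energy. The assumption excludes operating points that are safe, and it forces the controller to act within the margin between the two bands. It is natural to ask whether a better Lyapunov function or a better controller could dispense with it.

*Literature review.* The closest work is Zhang and Cortés (2019a), which builds on control barrier functions (Ames et al., 2017). Its stability condition is only shown to be sufficient, and its Remark 5.4 discusses frequency sensitivity without a lower bound. Later designs reduce control effort through prediction (Zhang and Cortés, 2019b,c) or relax the bus-by-bus dissipation condition (Yuan et al., 2024). Mo and Liu (2025) and Ajeyemi and Dall'Anese (2026) use linear barrier conditions without thresholds.

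Particular safety filters are known to harm stability (Chen et al., 2024; Mousavi et al., 2026), as can time-varying inertia (Kasis et al., 2023). Pates and Mallada (2019) study the limits of network-independent stability criteria for linear buses. Converse passivity theorems (Colgate and Hogan, 1988; Khong and van der Schaft, 2018) are close in spirit to our first result. They allow arbitrary passive environments, whereas ours must be swing networks with small initial energy. We also use the classical idea that a fast oscillation averages a nonlinearity (Zames and Shneydor, 1976).

*Statement of contributions.* All results concern lossless swing dynamics, constant injections, and static, locally Lipschitz feedback. The lower bounds presuppose no Lyapunov function.

1. For network-independent laws of bus frequency and power imbalance, we prove that only virtual inertia is admissible at a possible steady-state frequency (Theorem 4.1). Hence the stability guarantee of Zhang and Cortés holds on all networks exactly for the closed dead band. We find the least sensitivity of a safe law in this class (Theorem 4.3). Their design with linear class-$\mathcal K$ functions exceeds it by a factor of at least four.
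2. Our main result, Theorem 5.1, covers laws that measure neighboring states and are tuned arbitrarily to their own bus and incident lines. No such law can be safe, preserve all safe equilibria, and retain a fixed fraction of the critical energy. Three buses suffice to make it lose synchronism forever.
3. The restriction on information cannot be dropped. A standard barrier filter succeeds once each neighbor reports one number (Proposition 6.1).

## 2 Preliminaries

*Notation.* We write $s_+=\max\{s,0\}$ and $s_-=\max\{-s,0\}$. The mean of a periodic function $d$ is $\langle d\rangle$, and $\operatorname{Lip}f$ is the least Lipschitz constant of $f$. A scalar function is *linear* if it has the form $s\mapsto ks$.

*Continuous dependence.* Suppose locally Lipschitz vector fields converge locally uniformly to a locally Lipschitz field, and the initial states converge. Then the solutions converge uniformly on compact subintervals of the interval of existence of the limit solution (Hartman, 1964, Chapter II).

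*Blow-up.* Let $a,R>0$. If $\ddot y\ge ay^2$, $y(0)\ge R$ and $\dot y(0)\ge0$, then $\dot y^2\ge\frac{2a}3(y^3-y(0)^3)$. The lifetime of $y$ is therefore $O((aR)^{-1/2})$. In particular, $\ddot y\ge a(1+y^2)$ cannot hold for all large times.

## 3 Problem statement

### 3.1 Power network model

The network is a connected graph with incidence matrix $D$ and neighbor sets $\mathcal N(i)$. Its dynamics are

$$
\dot\theta_i=\omega_i,\qquad M_i\dot\omega_i=-q_i+u_i,\qquad
q_i=E_i\omega_i+\sum_{j\in\mathcal N(i)}b_{ij}\sin(\theta_i-\theta_j)-p_i. \tag{1}
$$

Here $M_i,E_i,b_{ij}>0$, and $u_i=0$ outside a set $\mathfrak C$ of controlled buses. Let $\lambda=D\theta$ and $\Gamma=\{\lambda:\|\lambda\|_\infty<\pi/2\}$.

We only consider networks whose uncontrolled dynamics have an equilibrium $(\lambda^\infty,\omega^\infty\mathbf 1)$ with $\lambda^\infty\in\Gamma\cap\operatorname{range}D$. It is unique, and $\omega^\infty=\sum_ip_i/\sum_iE_i$. Our counterexamples are trees, on which this assumption is equivalent to the synchronization condition of Zhang and Cortés.

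With $\tilde\omega_i=\omega_i-\omega^\infty$, the energy is

$$
V=\frac12\sum_iM_i\tilde\omega_i^2+\sum_eb_ea_e(\lambda_e),\qquad
a_e(s)=\int_{\lambda_e^\infty}^s(\sin s'-\sin\lambda_e^\infty)\,ds'.
$$

The *critical energy* $c=\min_{e,\pm}b_ea_e(\pm\pi/2)$ is its least value over $\lambda\in\partial\Gamma$. For $\beta\ge1$, let

$$
\Phi_\beta=\{(\lambda,\omega):\lambda\in\Gamma\cap\operatorname{range}D,\ V<c/\beta\}.
$$

Along (1),

$$
\dot V=-\sum_iE_i\tilde\omega_i^2+\sum_{i\in\mathfrak C}\tilde\omega_iu_i. \tag{2}
$$

Suppose a locally Lipschitz feedback satisfies

$$
\tilde\omega_iu_i\le0,\qquad u_i=0\ \text{ if }\tilde\omega_i=0. \tag{3}
$$

Then (2) and LaSalle's principle show that $\Phi_1$ is invariant and attracted to the equilibrium (Zhang and Cortés, 2019a, Lemma 4.1). This includes the case $u=0$.

### 3.2 Control requirements and information structures

Fix a safe band $[\underline\omega,\bar\omega]$. We consider three requirements.

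*Safety.* We have $u_i\le q_i$ when $\omega_i=\bar\omega$, and $u_i\ge q_i$ when $\omega_i=\underline\omega$. By Nagumo's theorem, this is the condition for invariance of the band.

*Equilibrium preservation.* The input vanishes at every uncontrolled equilibrium with $\omega^\infty\in(\underline\omega,\bar\omega)$.

*$\beta$-cohesiveness.* Every closed-loop trajectory from $\Phi_\beta$ keeps $\lambda$ in $\Gamma$. This does not require convergence, and it becomes weaker as $\beta$ grows.

We distinguish two classes of feedback.

- A *universal law* is $u_i=\kappa(\omega_i,q_i)$, with one locally Lipschitz function $\kappa$ for all networks.
- A *locally tuned law* makes $u_i$ a locally Lipschitz function of $\omega_i$ and $(\theta_j-\theta_i,\omega_j)_{j\in\mathcal N(i)}$. The function may depend in any way on $M_i,E_i,p_i$ and $(b_{ij})_{j\in\mathcal N(i)}$, but on no other network parameter.

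Given thresholds $\underline\omega<\underline\omega^{\rm th}<\bar\omega^{\rm th}<\bar\omega$ and Lipschitz class-$\mathcal K$ functions $\bar\alpha,\underline\alpha$ (strictly increasing and zero at zero), the controller of Zhang and Cortés is the universal law

$$
\kappa(\omega,q)=
\begin{cases}
\min\Big\{0,\ q-\dfrac{\bar\alpha(\omega-\bar\omega)}{\omega-\bar\omega^{\rm th}}\Big\},&\omega>\bar\omega^{\rm th},\\[2mm]
0,&\underline\omega^{\rm th}\le\omega\le\bar\omega^{\rm th},\\[1mm]
\max\Big\{0,\ q+\dfrac{\underline\alpha(\underline\omega-\omega)}{\underline\omega^{\rm th}-\omega}\Big\},&\omega<\underline\omega^{\rm th}.
\end{cases} \tag{4}
$$

It is safe and preserves equilibria. It satisfies (3), and is thus $1$-cohesive, when $\omega^\infty\in[\underline\omega^{\rm th},\bar\omega^{\rm th}]$.

## 4 Constraints on universal laws

### 4.1 Constraint imposed by cohesiveness

A stiff line can carry a power oscillation of fixed size while storing almost no energy. A law that is nonlinear in $q$ turns some such oscillation into a steady force. This leads to the following result.

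**Theorem 4.1** *(Only virtual inertia is admissible).* Let $\kappa$ be a universal law and $w\in\mathbb R$.

(i) Suppose $\kappa(w,\cdot)$ is not linear. For every $\varepsilon>0$ there are a star network, controlled at its center, with $\omega^\infty=w$ and $\lambda^\infty=0$, and an initial state with $V<\varepsilon c$, with the following property. The uncontrolled trajectory stays within $\varepsilon$ of the equilibrium forever, but in closed loop some line angle exceeds $1/\varepsilon$ in magnitude.

(ii) If $\kappa$ is $\beta$-cohesive on every network with $\omega^\infty=w$, then $\kappa(w,q)=(1-k)q$ for a constant $k\ge1/\beta$.

In case (ii), a bus at frequency $w$ obeys $(M_i/k)\dot\omega_i=-q_i$, so the input only rescales its inertia.

*Proof.* Let $f(P)=P+\kappa(w,-P)$.

*Step 1: an auxiliary system.* Given $N\ge0$ and $b,B,\nu>0$, put $\lambda_j=\theta_j-\theta_0$ and consider

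$$
\ddot\theta_0=f(P),\qquad P=B\sum_{j=1}^N\sin\lambda_j-b\sin\theta_0,\qquad
\ddot\theta_j=-(j\nu)^2\sin\lambda_j\quad(1\le j\le N). \tag{5}
$$

This is a limit of closed-loop networks. Take a star with center $0$, leaves $1,\dots,N$ on lines of susceptance $B$, and a leaf $N+1$ on a line of susceptance $b$. Set $E_i=1$, $p_i=w$, and

$$
M_0=s^{-2},\qquad M_j=s^{-2}B/(j\nu)^2,\qquad M_{N+1}=s^{-3}.
$$

Then $\omega^\infty=w$ and $\lambda^\infty=0$. Measure angles in the frame rotating at $w$, use $st$ as time, and start bus $N+1$ at rest at angle zero.

Frequency deviations are $s$ times the new velocities. As $s\to0$, the damping terms and the acceleration of bus $N+1$ vanish, and the first argument of $\kappa$ tends to $w$. The trajectories therefore converge to those of (5) on compact intervals. For fixed initial data in the new variables, $V(0)$ and $c$ do not depend on $s$.

*Step 2: a rectified waveform.* Suppose $f$ is not linear. We claim that some real trigonometric polynomial $d$ has $\langle d\rangle=0$ and $\langle f(d)\rangle\ne0$.

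Otherwise, Fejér approximation and dominated convergence give $\langle f(d)\rangle=0$ for every periodic step function of mean zero. A step function with values $a>0$ and $-a'<0$ yields $a'f(a)+af(-a')=0$. Thus $f(P)/P$ is constant on $P\neq0$, and $f$ is linear by continuity. This proves the claim.

Write $d(\tau)=\operatorname{Re}\sum_{j=1}^Nd_je^{\mathrm ij\tau}$. Let $\eta=|\langle f(d)\rangle|$ and $R=2+\sum_j|d_j|$. Let $K>0$ be a Lipschitz constant of $f$ on $[-R,R]$. Choose

$$
b=\min\{1,\eta/(2K)\},\qquad \nu=B^{3/2},\qquad B\ge1.
$$

*Step 3: generating the waveform.* The variables $z_j=\lambda_j-\mathrm i\dot\theta_j/(j\nu)$ satisfy

$$
\dot z_j=\mathrm ij\nu z_j-\dot\theta_0+\mathrm ij\nu(\sin\lambda_j-\lambda_j).
$$

Start from $\theta_0=\dot\theta_0=0$ and $z_j=d_j/B$. Then $V(0)\le\sum_j|d_j|^2/(2B)$ and $c=b$.

Fix a horizon $T$ and let $e(t)=\sum_j|Bz_j(t)-d_je^{\mathrm ij\nu t}|$. While $e\le1$, we have $|P|\le R$, so $\ddot\theta_0$ is bounded independently of $B$. Integration by parts gives

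$$
\int_0^te^{-\mathrm ij\nu t'}\dot\theta_0(t')\,dt'=O(1/\nu).
$$

Also $\sin\lambda_j-\lambda_j=O(B^{-3})$. Variation of constants now yields

$$
e(t)=O(B/\nu+\nu/B^2)=O(B^{-1/2}).
$$

For large $B$, this bound therefore holds on all of $[0,T]$. Hence

$$
|\ddot\theta_0-f(d(\nu t))|\le Kb+o(1)\le\eta/2+o(1).
$$

Integrating twice gives $|\theta_0(T)|\ge\eta T^2/4-o(1)$ as $B\to\infty$.

Choose $T$ large, then $B$ large, then $s$ small. The angle of the line to bus $N+1$ exceeds $1/\varepsilon$ in magnitude, while $V(0)<\varepsilon c$. Without control, $V(t)\le V(0)$, which keeps all angles and frequency deviations arbitrarily small. This proves (i).

*Step 4: the slope.* Under the hypothesis of (ii), part (i) gives $f(P)=kP$. Suppose $k<1/\beta$. Take $N=0$ and $b=c=1$ in (5), with $\theta_0(0)=0$ and $k_+<\dot\theta_0(0)^2/2<1/\beta$. The quantity $\dot\theta_0^2/2+k(1-\cos\theta_0)$ is conserved, so $|\theta_0|$ crosses $\pi/2$. By Step 1, this contradicts $\beta$-cohesiveness. ∎

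**Corollary 4.2** *(The dead-band hypothesis is sharp).* For any $\beta\ge1$, the law (4) is $\beta$-cohesive on all networks with $\omega^\infty=w$ if and only if $w\in[\underline\omega^{\rm th},\bar\omega^{\rm th}]$.

*Proof.* In this interval (3) holds. Outside it, $\kappa(w,\cdot)$ has a corner, and Theorem 4.1(i) applies. ∎

### 4.2 Minimal sensitivity

The quantity $\operatorname{Lip}\kappa(\cdot,q)$ measures how strongly frequency measurement errors affect the input. The next result gives its exact trade-off with the margin $\delta$ and the level $\beta$.

**Theorem 4.3** *(Least sensitive universal law).* Let $\beta\ge1$ and $0<\delta\le(\bar\omega-\underline\omega)/2$. Suppose a safe universal law is $\beta$-cohesive on every network with $\omega^\infty\in[\underline\omega+\delta,\bar\omega-\delta]$. Then

$$
\operatorname{Lip}\kappa(\cdot,q)\ \ge\ \frac{|q|}{\beta\delta}\qquad\text{for all }q. \tag{6}
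$$

The law

$$
\kappa^*(\omega,q)=\Big(1-\frac1\beta\Big)q+
\frac{(\underline\omega+\delta-\omega)_+\,q_+-(\omega-\bar\omega+\delta)_+\,q_-}{\beta\delta}
$$

satisfies these hypotheses and attains equality for every $q$. On the same networks, its trajectories from $\Phi_\beta$ converge to the equilibrium.

*Proof.* For $q<0$, Theorem 4.1(ii) gives $\kappa(\bar\omega-\delta,q)\ge q+|q|/\beta$, while safety gives $\kappa(\bar\omega,q)\le q$. This proves (6). The case $q>0$ is symmetric.

Safety of $\kappa^*$ and equality in (6) follow by substitution. Under $\kappa^*$, a controlled bus obeys $\beta M_i\dot\omega_i=-q_i+v_i$, where $v_i$ satisfies (3). The network with inertias $\beta M_i$ at the controlled buses has the same critical energy. Its energy on $\Phi_\beta$ is at most $\beta V<c$. Cohesiveness and convergence follow from Section 3.1. ∎

**Remark 4.4** *(Comparison with (4)).* Take $\bar\alpha(s)=\underline\alpha(s)=\gamma s$, with thresholds at distance $\delta$ from the safe bounds. For $q\le0$ and $x=\omega-\bar\omega^{\rm th}>0$, the law (4) equals $\min\{0,\gamma\delta/x-\gamma-|q|\}$. Its slope is steepest where it becomes active. The lower branch is analogous, and

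$$
\operatorname{Lip}\kappa(\cdot,q)=\frac{(\gamma+|q|)^2}{\gamma\delta}\ge\frac{4|q|}{\delta}.
$$

Thus $\kappa^*$ with $\beta=1$ is at least four times less sensitive, whatever $\gamma$ is. By (6), no universal law with the same guarantees improves on $\kappa^*$. •

## 5 Impossibility for locally tuned laws

The construction above chooses the inertia and lines of the controlled bus after the law is fixed. A locally tuned law can adapt to both, and it can detect fast oscillations in neighboring frequencies. We show that it still cannot cover the whole safe band.

**Theorem 5.1** *(Loss of synchronism on three buses).* Let a locally tuned law be safe and preserve equilibria, and let $\beta\ge1$. There is a path with buses $0,1,2$ and $\mathfrak C=\{0\}$, with $\omega^\infty\in(\underline\omega,\bar\omega)$ arbitrarily close to $\bar\omega$, on which

$$
\liminf_{t\to\infty}\,(\omega_2(t)-\omega_1(t))>0 \tag{7}
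$$

for a nonempty open set of initial states in $\Phi_\beta$ with all frequencies in the safe band.

The proof rests on an alternative. At $\bar\omega$, bus $0$ cannot speed up. If it slows down to first order under some small perturbation, it acts as a ratchet that an oscillation can drive. If it does not, it acts as an infinite bus running at the wrong frequency. Either behavior can overload a line that the bus does not observe.

### 5.1 The network and its scaling limit

Fix $M_0=E_0=b_{01}=1$ and $p_0=\bar\omega$. This fixes the law at bus $0$, whose closed-loop equation is

$$
\dot\omega_0=h(\omega_0-\bar\omega,\ \theta_1-\theta_0,\ \omega_1-\omega_0)
$$

with $h$ locally Lipschitz. Safety gives $h(0,\cdot,\cdot)\le0$. Equilibrium preservation gives $h(-s,-\arcsin s,0)=0$ for small $s>0$, so $h(0)=0$.

By the Arzelà–Ascoli theorem, $h_A(\xi)=h(A\xi)/A$ converges locally uniformly along some sequence $A\downarrow0$. From now on $A$ belongs to this sequence. The limit $g$ satisfies, for some $L>0$,

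$$
\operatorname{Lip}g\le L,\qquad g(0)=0,\qquad g(0,\cdot,\cdot)\le0. \tag{8}
$$

The rest of the network depends on $M_1,M_2,b,\varphi,\sigma>0$ and $m\in\{0,1\}$. Set

$$
b_{12}=b/A,\qquad E_j=\sigma M_j\ \ (j=1,2),\qquad \alpha_A=\arcsin(Am+A^2).
$$

Choose $p_1,p_2$ so that the equilibrium is

$$
\omega^\infty=\bar\omega-Am-A^2,\qquad
\theta_1^\infty-\theta_0^\infty=-\alpha_A,\qquad
\theta_2^\infty-\theta_1^\infty=\pi/2-A\varphi.
$$

The balance at bus $0$ holds by the choice of $\alpha_A$.

Write $\theta_i=\theta_i^\infty+\bar\omega t+Ax_i$, and put $z=x_1-x_0$ and $y=x_2-x_1$. At $\sigma=0$, the dynamics become

$$
\ddot x_0=h_A(\dot x_0,z-\alpha_A/A,\dot z),\qquad
M_1\ddot x_1=T_A(y)-S_A(z),\qquad M_2\ddot x_2=-T_A(y), \tag{9}
$$

where

$$
T_A(y)=b\,\frac{\cos(A(y-\varphi))-\cos(A\varphi)}{A^2},\qquad
S_A(z)=\frac{\sin(Az-\alpha_A)+\sin\alpha_A}{A}.
$$

As $A\to0$, this vector field converges locally uniformly to that of

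$$
\ddot x_0=g(\dot x_0,z-m,\dot z),\qquad M_1\ddot x_1=T(y)-z,\qquad M_2\ddot x_2=-T(y), \tag{10}
$$

with $T(y)=b(\varphi y-y^2/2)$.

We always start from $x(0)=0$, $\dot x_0(0)=0$ and $\dot x_1(0),\dot x_2(0)\le0$. By safety and (8), $x_0$ is nonincreasing in both (9) and (10). Solutions of (9) are global, because $\omega_0$ stays in the band and the other accelerations are bounded. Finally,

$$
\frac{V(0)}{A^2}\to V_0:=\frac12\sum_{i=0}^2M_i(\dot x_i(0)+m)^2,\qquad
\frac c{A^2}\to\int_0^\varphi T(y)\,dy=\frac{b\varphi^3}3. \tag{11}
$$

**Lemma 5.2** *(Blow-up implies loss of synchronism).* Suppose such a solution of (10) blows up in finite time for $\varphi=\varphi_0\ge0$.

(i) It also blows up for all $\varphi\ge0$ close to $\varphi_0$.

(ii) If $\varphi=\varphi_0>0$, then for small $A$, and then small $\sigma>0$, the network satisfies (7). It does so from the corresponding initial state and from all nearby states with $\omega_0$ in the band.

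*Proof.* *Step 1: the form of the blow-up.* Since $T$ is bounded above, there is $C>0$ with $x_2,\dot x_2>-C$ up to the blow-up time. Thus $z=x_2-x_0-y\ge-C-y$, and

$$
M_1\ddot y=-(1+M_1/M_2)T(y)+z \tag{12}
$$

is bounded below. If $y$ were bounded, (10) would be a globally Lipschitz system with bounded forcing $T(y)$, and could not blow up. So $y$ is unbounded. The lower bound on $\ddot y$ then forces $y,\dot y\to+\infty$.

Let $\tau=\min\{1,1/(\bar\omega-\underline\omega)\}$. Choose $R\ge\max\{4\varphi_0+1,2C,40/b\}$ so large that solutions of

$$
\ddot y\ge by^2/(20M_1) \tag{13}
$$

starting with $y>R$ and $\dot y>0$ have lifetime less than $\tau$. At some time $t_1$,

$$
y>R,\qquad \dot y>0,\qquad x_2>-C,\qquad \dot x_2>-C.
$$

By continuous dependence, these inequalities also hold for (10) with nearby $\varphi$, and for (9) with small $A$.

*Step 2: escape.* For (9), consider the maximal interval starting at $t_1$ on which $t-t_1\le\tau$, $R\le y\le\pi/A$ and $Az\le2$. There,

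$$
-T_A(y)=\frac{2b}{A^2}\sin\frac{Ay}2\,\sin\Big(\frac{Ay}2-A\varphi\Big)\ge\frac{by^2}{\pi^2}.
$$

So $x_2$ is convex and at least $-2C$. This gives $z\ge-2y$, and hence $S_A(z)\ge\min\{z,0\}\ge-2y$. Since $y\ge40/b$,

$$
M_1\ddot x_1\le-by^2/\pi^2+2y\le-by^2/20.
$$

Therefore (13) holds and $\dot y>0$. The same estimates apply to (10), without upper restrictions on $y$ and $z$. This proves (i).

In (9), concavity of $x_1$ and safety of $\omega_0$ give

$$
Az\le O(A)+(\bar\omega-\underline\omega)\tau<2.
$$

The interval can thus end only with $y=\pi/A$, at some time $t_2$.

*Step 3: permanence.* Let $\psi=\theta_2-\theta_1$ and $Q=(M_1^{-1}+M_2^{-1})b/A$. For small $A$, any $\sigma\ge0$ and any state,

$$
\ddot\psi+\sigma\dot\psi+Q\sin\psi\ge Q\cos(A\varphi)-2/M_1\ge3Q/4.
$$

Hence $W=\dot\psi^2/2-Q\cos\psi$ satisfies $\dot W\ge\dot\psi\,(3Q/4-\sigma\dot\psi)$ whenever $\dot\psi\ge0$.

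For $\sigma=0$, we have $\psi(t_1)\in[\pi/2,\pi]$, so $W(t_1)\ge0$. On $[t_1,t_2]$, $\psi$ increases by $\pi-O(A)\ge3$. Thus $W>2Q$ and $\dot\psi>0$ at $t_2$. Both inequalities persist for small $\sigma>0$ and nearby initial states.

On the level $W=2Q$ we have $2Q\le\dot\psi^2\le6Q$. If $\sigma\sqrt{6Q}<3Q/4$, the trajectory therefore cannot return to this level. Hence $\dot\psi>\sqrt{2Q}$ for all $t\ge t_2$. ∎

### 5.2 Blow-up from small energy

It remains to make (10) blow up with $\beta V_0<b\varphi^3/3$. We treat the two sides of the alternative separately.

**Lemma 5.3** *(A bus that does not yield).* If $g(0,\cdot,\cdot)\equiv0$, there are parameters and an initial state with $\beta V_0<b\varphi^3/3$ for which (10) blows up.

*Proof.* Take $m=1$ and $\dot x_1(0)=\dot x_2(0)=-1$. Then $x_0\equiv0$, and $V_0=1/2$ whatever $M_1$ and $M_2$ are.

First let $M_1=M_2=1$, $b=2$ and $\varphi=0$. The equations give

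$$
\ddot x_2=y^2,\qquad \ddot y+y-2y^2=x_2.
$$

Suppose the solution is global. If $\dot x_2$ is ever positive, then $x_2\to\infty$. Eventually $\ddot y\ge1+y^2$, which is impossible.

Otherwise, $\int_0^\infty y^2\,dt\le1$ and $x_2(t)\le x_2(1)<0$ for $t\ge1$. Integrate the second equation against $\chi(t-n)$, where $\chi\ge0$ is smooth, compactly supported and of integral one. After integration by parts, the left side tends to zero as $n\to\infty$. The right side is at most $x_2(1)<0$, a contradiction.

So the solution blows up. By Lemma 5.2(i), it also does for some $\varphi_1>0$. For any $N>0$, the function $\sqrt N\,x(t/\sqrt N)$ has the same initial velocities and solves (10) with

$$
M_1=M_2=N,\qquad b=2/\sqrt N,\qquad \varphi=\sqrt N\varphi_1.
$$

Then $b\varphi^3/3=2N\varphi_1^3/3$, which exceeds $\beta/2$ for large $N$. ∎

**Lemma 5.4** *(A bus that yields).* The conclusion of Lemma 5.3 also holds if $g(0,\cdot,\cdot)\not\equiv0$.

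*Proof.* By (8) and continuity, there are $z_*\ne0$, $v_*\in\mathbb R$ and $0<\zeta<r:=|z_*|$ such that

$$
g(0,z,v_*)<0\qquad\text{for }|z-z_*|\le\zeta. \tag{14}
$$

Let $\varepsilon=\zeta/1000$, and fix $\varphi\ge2r$ with $\varepsilon\varphi/3>\beta r^2/2$. For a large $\nu\ge1$, set

$$
m=0,\qquad b=\varepsilon/\varphi^2,\qquad M_1=\nu^{-2},\qquad \dot x_1(0)=-\nu r,\qquad \dot x_2(0)=0.
$$

Then $V_0=r^2/2$, so $\beta V_0<b\varphi^3/3$. The *lag* $\ell=-x_0$ is nondecreasing.

In Steps 1 and 2 we set $1/M_2=0$. Then $x_2\equiv0$, $y=\ell-z$, and

$$
\ddot z=\nu^2\big(T(\ell-z)-z\big)+\ddot\ell.
$$

*Step 1: the controller cannot remove the oscillation.* Let $\rho=(z^2+\dot z^2/\nu^2)^{1/2}$, so that $\rho(0)=r$. Consider the maximal initial interval $J$ on which $\ell<4\varphi$ and $\rho<2r$. On $J$, (8) gives

$$
-L\dot\ell\le\ddot\ell\le L(\dot\ell+4\nu r).
$$

Multiply the upper bound by $\dot\ell$ and integrate. The running maximum $s$ of $\dot\ell$ satisfies $s^2/2\le4\varphi L(s+4\nu r)$, so $s=O(\sqrt\nu)$. The lower bound gives $|\ddot\ell|\le\ddot\ell+2L\dot\ell$. Hence

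$$
\int_J|\ddot\ell|\,dt=O(\sqrt\nu), \tag{15}
$$

regardless of the length of $J$.

For $|y|\le5\varphi$, we have $|T(y)|\le18\varepsilon$ and $|T'(y)|\le6\varepsilon/\varphi$. Define

$$
H=\frac{\rho^2}2-\int_0^zT(\ell-\xi)\,d\xi,\qquad\text{so that}\qquad
\dot H=\frac{\dot z\,\ddot\ell}{\nu^2}-\dot\ell\int_0^zT'(\ell-\xi)\,d\xi.
$$

By (15), $H$ changes by at most $48r\varepsilon+O(\nu^{-1/2})$ on $J$. Moreover, $|H-\rho^2/2|\le36r\varepsilon$. Therefore $|\rho^2-r^2|\le168r\varepsilon+O(\nu^{-1/2})$. Fix $\nu\ge2|v_*|/\zeta$ so large that

$$
|\rho-r|\le\zeta/4\qquad\text{on }J. \tag{16}
$$

In particular, $J$ can end only when $\ell=4\varphi$.

*Step 2: the lag reaches $4\varphi$.* Suppose $J=[0,\infty)$. The trajectory is bounded, so its limit set is nonempty and invariant. On this set $\ell$ is constant, and therefore $g(0,z,\dot z)=0$.

A solution in the limit set satisfies (16) and $\ddot z=\nu^2(T-z)$ with $|T|\le18\varepsilon$. The polar angle of $(z,\dot z/\nu)$ then decreases at rate at least $\nu(1-18\varepsilon/\rho)\ge\nu/2$. During a half-turn on which $z$ has the sign of $z_*$, the velocity $\dot z$ takes every value in $[-\nu r/2,\nu r/2]$, including $v_*$. At that moment,

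$$
|z-z_*|\le\zeta/4+|v_*|/\nu<\zeta.
$$

This contradicts (14). Hence $\ell(t_0)=4\varphi$ at a finite time $t_0$.

*Step 3: the lag forces blow-up.* Now let $M_2$ be finite and large, and suppose the solution is global. By continuous dependence and monotonicity, $\ell\ge7\varphi/2$ for $t\ge t_0$. Define

$$
\mu=\varphi/\varepsilon-1>0,\qquad N=\mu M_2-M_1,\qquad Z=\mu M_2x_2-M_1x_1=Nx_2+M_1y.
$$

When $N\ge4M_1$, using $z=x_2-y+\ell$ and minimizing over $y$ gives

$$
\ddot Z=z-(1+\mu)T(y)
=\frac ZN+\ell+\frac{y^2}{2\varphi}-\Big(2+\frac{M_1}N\Big)y
\ge\frac ZN+\ell-3\varphi.
$$

So $Y=Z+N\varphi/2$ satisfies $\ddot Y\ge Y/N$ for $t\ge t_0$.

The first expression for $\ddot Z$ shows that $Z(t_0)$ and $\dot Z(t_0)$ remain bounded as $M_2\to\infty$. For large $M_2$, the function $X=Y+\sqrt N\dot Y$ is therefore positive at $t_0$. It satisfies $\dot X\ge X/\sqrt N$, so $X\to\infty$, and hence $Y,Z\to\infty$.

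Finally, $z\ge Z/N-(1+M_1/N)y$. Equation (12) then gives $M_1\ddot y\ge1+by^2/4$ for all large $t$, which is impossible. ∎

*Proof of Theorem 5.1.* One of Lemmas 5.3 and 5.4 applies. For small $A$, (11) places the initial state in $\Phi_\beta$. Its frequencies lie in $(\underline\omega,\bar\omega]$, and $\omega^\infty\uparrow\bar\omega$ as $A\to0$. Lemma 5.2(ii) gives (7) for this state and for all nearby states with frequencies strictly inside the band. ∎

**Remark 5.5** *(Scope).* Theorem 5.1 covers (4) with any thresholds and class-$\mathcal K$ functions selected from the parameters of the bus and its lines. It is a worst-case statement: $\omega^\infty$ is near the safe bound, and the second line is near its capacity. That loading is already reflected in $c$, and the uncontrolled network converges from the same initial states. The compactness argument gives no explicit value of $\bar\omega-\omega^\infty$. •

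## 6 The role of neighboring parameters

We finally show that the failure in Theorem 5.1 comes from missing information. Let $B_i=\sum_{j\in\mathcal N(i)}b_{ij}$, and suppose each controlled bus learns $E_j/B_j$ from each neighbor $j$. Consider the standard linear barrier filter (Ames et al., 2017; see also Mo and Liu, 2025),

$$
u_i=q_i+\min\Big\{\frac{M_i(\bar\omega-\omega_i)}{\tau_i},\ \max\Big\{-q_i,\ \frac{M_i(\underline\omega-\omega_i)}{\tau_i}\Big\}\Big\}. \tag{17}
$$

It is Lipschitz and safe, and it preserves equilibria. We analyze it with a Popov-type cross term (Khalil, 2002).

**Proposition 6.1** *(One number from each neighbor suffices).* Let $\beta>1$ and $\eta=(\beta-1)/(2\beta+2)$. Suppose that, for each $i\in\mathfrak C$,

$$
0<\tau_i\le\min\Big\{\eta\sqrt{M_i/B_i},\ \ \eta M_i/E_i,\ \min_{j\in\mathcal N(i)\cup\{i\}}\frac{E_j}{4B_j}\Big\}.
$$

If $\omega^\infty\in(\underline\omega,\bar\omega)$, then (17) is $\beta$-cohesive, and all trajectories from $\Phi_\beta$ converge to the equilibrium.

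*Proof.* If $u_i<0$, then $\omega_i+\tau_i\dot\omega_i=\bar\omega$. If $u_i>0$, this sum equals $\underline\omega$. Thus $u_i(\tilde\omega_i+\tau_i\dot\omega_i)\le0$. Put $P_i=E_i\tilde\omega_i-q_i$ and

$$
U=V+\sum_{i\in\mathfrak C}\tau_i\big(E_i\tilde\omega_i^2/2-P_i\tilde\omega_i\big).
$$

By (1) and (2),

$$
\dot U=-\sum_iE_i\tilde\omega_i^2+\sum_{i\in\mathfrak C}\Big[u_i(\tilde\omega_i+\tau_i\dot\omega_i)-\tau_iM_i\dot\omega_i^2-\tau_i\dot P_i\tilde\omega_i\Big].
$$

Since $-\dot P_i\tilde\omega_i\le\sum_jb_{ij}(3\tilde\omega_i^2+\tilde\omega_j^2)/2$, the third bound on $\tau_i$ gives $\dot U\le-\frac12\sum_iE_i\tilde\omega_i^2$.

On $[-\pi/2,\pi/2]$ we have $(a_e')^2\le2a_e$. Indeed, $2a_e-(a_e')^2$ vanishes at $\lambda_e^\infty$, and its derivative $2a_e'(s)(1-\cos s)$ has the sign of $s-\lambda_e^\infty$. By Cauchy–Schwarz, $P_i^2\le2B_iV_i$ on $\Gamma$, where $V_i=\sum_{e\ni i}b_ea_e$. The first two bounds on $\tau_i$ now give

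$$
\tau_i|P_i\tilde\omega_i|\le\eta\,(V_i+M_i\tilde\omega_i^2/2),\qquad
\tau_iE_i\tilde\omega_i^2\le\eta M_i\tilde\omega_i^2.
$$

Summing yields $|U-V|\le2\eta V$. While $\lambda\in\Gamma$, it follows that

$$
V(t)\le\frac{1+2\eta}{1-2\eta}V(0)=\beta V(0)<c.
$$

So the trajectory is bounded and stays away from $\partial\Gamma$. By LaSalle's principle, $\omega\equiv\omega^\infty\mathbf 1$ on its limit set. There the filter is inactive, because $\omega^\infty$ is interior to the band. Hence $q=0$ and $\lambda=\lambda^\infty$. ∎

## 7 Conclusions

For static, locally Lipschitz feedback, the dead-band hypothesis reflects a limit on what a bus can do with its own data. A universal law that retains a fixed fraction of the critical energy must be virtual inertia at every admissible steady-state frequency, and this fixes its least sensitivity. A safe, equilibrium-preserving law that is tuned only to its own bus and lines cannot cover the whole safe band, even if it measures neighboring states. Knowing each neighbor's ratio of damping to total susceptance is enough to do so. Controllers with memory, and the least gain needed when that ratio is known, remain open.
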